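\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,times}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\Hloc}{H^1_{\mathrm{loc}}(\Omega)}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\renewcommand{\thetheorem}{\Alph{theorem}}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}

\title{A Short Proof that Wasserstein GANs with Gradient Penalty\\ Compute Congested Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
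Wasserstein GANs with Gradient Penalty (WGAN-GP) train their critic on a penalized form of the dual problem for the Wasserstein 1 distance. Milne and Nachman proved that, for the one-sided penalty, the optimal value is a congested transport cost and the gradient of the critic determines the optimal traffic flow. Their proof goes through a minimal flow problem, and it imports a decomposition theorem for vector fields and the theory of weighted Sobolev spaces. We give a short, self-contained proof of both of their main theorems that needs none of these. The optimal traffic plan is obtained directly as a Lagrange multiplier, from a shortest path function, a separating hyperplane in $\RR^n$, and compactness. Uniqueness, stability and the formula for the flow all come from completing one square. An optimal critic exists because the sampling rule of WGAN-GP itself yields a Poincar\'e inequality. The argument also gives the best universal constant in the comparison with the Wasserstein 1 distance, and removes the assumption that the target density vanishes near the boundary.
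\end{abstract}

\section{Introduction}
\label{sec:intro}
A Wasserstein GAN \cite{ACB} compares two probability distributions $\mu$ and $\nu$ on $\Omega\subset\RR^d$ by training a critic $u$ to approach the supremum in
\begin{equation}
W_1(\mu,\nu)=\sup\Big\{\int u\,d\mu-\int u\,d\nu \;\Big|\; u\text{ is $1$-Lipschitz}\Big\}. \label{eq:W1}
\end{equation}
Gulrajani et al.\ \cite{Gul} traded the Lipschitz constraint for a penalty on $\nabla u$, evaluated at random points between the two distributions. Let $X\sim\mu$ and $Y\sim\nu$ be independent, and put
\begin{equation}
Z_t=(1-t)X+tY,\qquad \sigma(E)=\int_0^1\mathbb{P}(Z_t\in E)\,dt. \label{eq:sigma}
\end{equation}
With a one-sided penalty of strength $\lambda>0$, the critic of WGAN-GP maximizes
\begin{equation}
J(u)=\int u\,d\mu-\int u\,d\nu-\frac{\lambda}{2}\int(|\nabla u|-1)_+^2\,d\sigma. \label{eq:J}
\end{equation}

Milne and Nachman \cite{MN} identified $\sup J$ as the least cost of routing $\mu$ to $\nu$ along curves when crowding is charged for. Their proof has two stages. Convex duality first turns the maximization of $J$ into a minimization over vector fields of prescribed divergence. A decomposition theorem of Smirnov type then turns the minimizing field into a measure on curves. To obtain an optimal critic, they further show that $\sigma$ is comparable to the distance to $\partial\Omega$, and appeal to results on Sobolev spaces with that weight.

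In this paper we pass from critics to curves in one stage. Up to lower order details, the bound $|\nabla u|\le 1+a$ says that along every curve $u$ drops by at most the integral of $1+a$. This is a family of linear constraints indexed by curves, so its Lagrange multiplier should be a measure on curves. We construct that measure and check that it is an optimal traffic plan. Our contributions are the following.
\begin{enumerate}[i.]
\item We prove Theorem A of \cite{MN} (equality of values, comparison with $W_1$, existence, uniqueness and stability) with no intermediate flow problem. No decomposition theorem, duality theorem or measurable selection theorem is invoked.
\item We prove Theorem B of \cite{MN} (existence of an optimal critic and the formula for its gradient) without quoting any result on weighted Sobolev spaces.
\item We obtain slightly stronger statements. The constant in the comparison with $W_1$ becomes $1/2$, and the density of $\nu$ need not vanish near $\partial\Omega$.
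\end{enumerate}
Section \ref{sec:background} fixes the language of congested transport, Section \ref{sec:results} states the theorems, and Section \ref{sec:related} describes earlier work and what we take from it. The theorems are proved in Section \ref{sec:proofs}, with some elementary lemmas verified in Appendix \ref{sec:appendix}. Section \ref{sec:end} contains closing remarks.

\section{Background on congested transport}
\label{sec:background}
We recall the model of Carlier, Jimenez and Santambrogio \cite{CJS}; a textbook account is \cite[Chapter 4]{San}. In the whole paper $\Omega\subset\RR^d$ is nonempty, open, bounded and convex, and $D=\diam(\Omega)$.

Let $\Gamma$ be the complete separable metric space $C([0,1];\Ob)$ with the uniform distance. Let $\cC\subset\Gamma$ consist of the absolutely continuous curves, and write $e_t(\omega)=\omega(t)$. A \emph{traffic plan} from $\mu$ to $\nu$ is a Borel probability measure $Q$ on $\cC$ with $(e_0)_\#Q=\mu$ and $(e_1)_\#Q=\nu$. These plans form the set $\cQ(\mu,\nu)$. The \emph{traffic intensity} $i_Q$ and, when $i_Q$ is finite, the \emph{traffic flow} $\ww_Q$ are the measures on $\Ob$ given by
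\begin{equation}
\int\phi\,di_Q=\int\!\!\int_0^1\phi(\omega(t))\,|\omega'(t)|\,dt\,dQ,\qquad
\int\xi\cdot d\ww_Q=\int\!\!\int_0^1\xi(\omega(t))\cdot\omega'(t)\,dt\,dQ. \label{eq:iw}
\end{equation}
They are the images of $|\omega'(t)|\,dt\,dQ$ and $\omega'(t)\,dt\,dQ$ under $(t,\omega)\mapsto\omega(t)$. Hence $|\ww_Q|\le i_Q$, and \eqref{eq:iw} holds for all Borel $\phi$ and $\xi$ that are $i_Q$-integrable. A measure with a Lebesgue density and that density will share one symbol.

Our curves may touch $\partial\Omega$, whereas \cite{MN} speaks of curves in $\Omega$. Lemma \ref{lem:boundary} shows that the theorems below hold under either convention.

\section{Main results}
\label{sec:results}
\subsection{Definition of the optimization problems}
From now on $\mu=f\,dx$ and $\nu=g\,dx$, where $f,g\in L^\infty(\Omega)$ are probability densities. Then $\sigma$ has a bounded density (Lemma \ref{lem:bounded}). We write $\norm{\cdot}_\sigma$ for the norm of $L^2(\sigma)$, for scalar and vector functions alike, and $\langle u,f-g\rangle=\int u\,d\mu-\int u\,d\nu$. The space $H^1(\Omega,\sigma)$ consists of the weakly differentiable $u$ for which the norm $(\norm{u}_\sigma^2+\norm{\nabla u}_\sigma^2)^{1/2}$ is finite. The two problems for the critic are
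\begin{gather}
\sup\{J(u)\mid u\in H^1(\Omega)\}, \tag{$GP_\lambda$}\label{GP}\\
\sup\{J(u)\mid u\in H^1(\Omega,\sigma)\}. \tag{$\widetilde{GP}_\lambda$}\label{tGP}
\end{gather}
We consider \eqref{tGP} only when $\inf f>0$. In that case we will see that $\langle u,f-g\rangle$ is an absolutely convergent integral that depends continuously on $u\in H^1(\Omega,\sigma)$. It therefore agrees with the pairing of \cite{MN}, which is defined by continuous extension from smooth functions.

The congested transport problem is
\begin{equation}
\inf\Big\{K(Q):=\int_\Omega\Big(i_Q+\frac{i_Q^2}{2\lambda\sigma}\Big)dx \;\Big|\; Q\in\cQ(\mu,\nu),\ i_Q\ll\mathcal{L}_d,\ i_Q\in L^2(\Omega)\Big\}. \tag{$CP_\lambda$}\label{CP}
\end{equation}
Where $\sigma=0$, the integrand is $0$ if $i_Q=0$ and $+\infty$ otherwise. Finally, for $p\in\RR^d$ let
\[
T(p)=(|p|-1)_+\frac{p}{|p|},\qquad T(0)=0.
\]

\subsection{Statement of the main results}
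The next two theorems are those of \cite{MN}, with explicit constants and one hypothesis fewer.

\begin{theorem}
\label{thm:A}
For all probability densities $f,g\in L^\infty(\Omega)$ and all $\lambda>0$, the following hold.
\begin{enumerate}
\item $\sup\eqref{GP}=\inf\eqref{CP}<+\infty$.
\item $\sup\eqref{GP}\ge W_1(\mu,\nu)\big(1+\frac{1}{2\lambda}W_1(\mu,\nu)\big)$. Thus $\sup\eqref{GP}>W_1(\mu,\nu)$ unless $W_1(\mu,\nu)=0$.
\item The infimum in \eqref{CP} is attained, and any two minimizers $Q_0,Q_1$ satisfy
\[
\ww_{Q_0}=\ww_{Q_1},\qquad i_{Q_0}=|\ww_{Q_0}|=|\ww_{Q_1}|=i_{Q_1}.
\]
\item If $Q_0$ is a minimizer and $u_0\in H^1(\Omega)$ has $J(u_0)\ge\sup\eqref{GP}-\epsilon$, then
\[
\norm{\ww_{Q_0}+\lambda\sigma T(\nabla u_0)}^2_{L^2(\Omega;\RR^d)}\le 2\lambda\norm{\sigma}_{L^\infty(\Omega)}\,\epsilon.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}
\label{thm:B}
Let $f,g\in L^\infty(\Omega)$ be probability densities with $\inf_\Omega f>0$.
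\begin{enumerate}
\item The conclusions of Theorem \ref{thm:A} are valid.
\item The supremum in \eqref{tGP} is attained.
\item $\sup\eqref{GP}=\max\eqref{tGP}$.
\item For every maximizer $u_0$ of \eqref{tGP} and every minimizer $Q_0$ of \eqref{CP},
\begin{equation}
\ww_{Q_0}=-\lambda\sigma T(\nabla u_0),\qquad
\nabla u_0=-\Big(\frac{1}{\lambda\sigma}+\frac{1}{|\ww_{Q_0}|}\Big)\ww_{Q_0}. \label{eq:extremal}
\end{equation}
The first identity holds a.e.\ in $\Omega$, and the second a.e.\ on $\{\ww_{Q_0}\neq0\}$.
\end{enumerate}
\end{theorem}
In \cite{MN}, Theorem \ref{thm:B} also requires $g=0$ near $\partial\Omega$.

\section{Related Work}
\label{sec:related}
We discuss generative models, congested transport and analysis on metric spaces in turn.

Experiments indicating that trained critics do not compute $W_1$ are reported in \cite{SEKS,KKB}. The only earlier proof of Theorems \ref{thm:A} and \ref{thm:B} that we know of is that of Milne and Nachman \cite{MN}, who adapt the strategy of \cite{BCS,BP}. It rests on six outside results:
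\begin{itemize}
\item for Theorem \ref{thm:A}, Fenchel--Rockafellar duality and the conjugation theorem for integral functionals \cite{ET}, Beckmann's formula for $W_1$, and the path decomposition \cite[Theorem 4.10]{San}, which is a form of Smirnov's theorem \cite{Smi};
\item for Theorem \ref{thm:B}, a weighted Poincar\'e inequality \cite{EO} and a weighted density theorem \cite{Kuf}.
\end{itemize}
We use none of them. Streamlined proofs of Smirnov's theorem now exist \cite{RW,Irv}, but inserting one would leave the rest of that argument in place. We do keep three elementary ideas from \cite{MN}, and prove them again where needed. They are the bounds on $\sigma$ in Lemmas \ref{lem:bounded} and \ref{lem:strip}(b), integration along the sampled segments, and completing a square to get stability.

In congested transport, the use of tightness and lower semicontinuity of weighted length to produce traffic plans goes back to \cite{CJS}. A dual problem posed over conformal metrics appears in \cite{BCPS}.

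The work closest to our method is Savar\'e's proof that different definitions of metric Sobolev spaces agree \cite[Section 11]{Sav}; see also \cite{ADS,AILP}. He relates a dual Sobolev energy to measures on curves with $L^q$ intensity by applying von Neumann's minimax theorem. The idea of playing plans against continuous weights is taken from this line of work, which does not concern WGAN-GP. Savar\'e's argument runs on a quotient space of unparametrized arcs, and passes through the Kantorovich--Rubinstein distance of a conformal metric and its duality theorem. Two choices let us skip those steps. We give the endpoint conditions their own multipliers, so that only one curve has to be chosen at a time and couplings never appear. We also charge a curve its Lipschitz constant instead of its length, which gives compactness in $\Gamma$ itself.

Several smaller steps are classical. Separation followed by compactness is the usual way to prove a minimax theorem (cf.\ \cite{Fan}). Lemma \ref{lem:boundary} is a length--area argument, and Lemma \ref{lem:chain} is Fuglede's argument \cite{Fug}. Lemma \ref{lem:poincare} adapts the standard proof of the Poincar\'e inequality on a convex set.

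\section{Proof of the main theorems}
\label{sec:proofs}
Put $S=\sup\eqref{GP}$. Theorem \ref{thm:A} comes from two facts: the gap $K(Q)-J(u)$ dominates a square (Lemma \ref{lem:gap}), and some plan has $K(Q)\le S$ (Proposition \ref{prop:plan}). For Theorem \ref{thm:B} we extend the first fact to $H^1(\Omega,\sigma)$ and apply the direct method.

Besides basic measure theory, Hilbert space theory and unweighted Sobolev spaces, we use separation of convex sets in $\RR^n$, the Arzel\`a--Ascoli theorem, and two facts about the weak topology on probability measures on $\Gamma$ \cite[Section 5.1]{AGS}. First, a closed tight set of measures is compact (Prokhorov). Second, $Q\mapsto\int F\,dQ$ is lower semicontinuous whenever $F:\Gamma\to\RR\cup\{+\infty\}$ is lower semicontinuous and bounded below.

\subsection{Properties of $\sigma$}
\label{sec:sigma}
The two lemmas of this subsection are proved in Appendix \ref{app:sigma}.

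\begin{lemma}
\label{lem:bounded}
The law of each $Z_t$, and hence also $\sigma$, has a density bounded by $2^d\max(\norm{f}_\infty,\norm{g}_\infty)$.
\end{lemma}

Say that $Q$ has \emph{finite cost} if it is admissible in \eqref{CP} and $K(Q)<\infty$. Because $\sigma$ is bounded, a plan $Q\in\cQ(\mu,\nu)$ has finite cost exactly when $i_Q=h\sigma$ for some $h\in L^2(\sigma)$. For such a plan we always write
\begin{equation}
i_Q=h\sigma,\qquad \ww_Q=\vv\sigma,\qquad |\vv|\le h,\qquad K(Q)=\int\Big(h+\frac{h^2}{2\lambda}\Big)d\sigma. \label{eq:hv}
\end{equation}
One example is the law $Q_*$ of the random segment $t\mapsto Z_t$. Its speed is $|Y-X|\le D$, so $i_{Q_*}\le D\sigma$ by \eqref{eq:sigma} and \eqref{eq:iw}.

The next lemma is not used until Section \ref{sec:boundary}. Let $\rho(x)=\dist(x,\partial\Omega)$.

\begin{lemma}
\label{lem:strip}
\textup{(a)} There is a constant $C$ with $\sigma(\{\rho<2^{-k}\})\le Ck4^{-k}$ for all integers $k\ge1$.

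\textup{(b)} $\sigma\ge(\inf_\Omega f)\,\rho/(2D)$ almost everywhere in $\Omega$.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:A}}
\label{sec:A}
\subsubsection{The gap between \eqref{CP} and \eqref{GP}}
Let $Q$ have finite cost. For $u\in C^\infty(\Ob)$, taking $\xi=\nabla u$ in \eqref{eq:iw} gives
\begin{equation}
\langle u,f-g\rangle=-\int\nabla u\cdot\vv\,d\sigma. \label{eq:div}
\end{equation}
Since $f-g$ and $\vv\sigma$ are square integrable on $\Omega$, this extends by density to all $u\in H^1(\Omega)$.

\begin{lemma}
\label{lem:gap}
If $Q$ has finite cost, $\norm{\nabla u}_\sigma<\infty$ and \eqref{eq:div} holds, then
\begin{equation}
2\lambda\big(K(Q)-J(u)\big)\ \ge\ \int(h^2-|\vv|^2)\,d\sigma+\norm{\vv+\lambda T(\nabla u)}_\sigma^2, \label{eq:gap}
\end{equation}
and both terms on the right are nonnegative.
\end{lemma}
\begin{proof}
Abbreviate $T=T(\nabla u)$. From $|\nabla u-T|\le1$ and $|\vv|\le h$ we get $h+\nabla u\cdot\vv\ge T\cdot\vv$. Therefore
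\[
K(Q)-J(u)=\int\Big(\frac{h^2}{2\lambda}+h+\nabla u\cdot\vv+\frac\lambda2|T|^2\Big)d\sigma
\ge\frac1{2\lambda}\int\big(h^2+2\lambda T\cdot\vv+\lambda^2|T|^2\big)\,d\sigma.
\]
The last integrand equals $h^2-|\vv|^2+|\vv+\lambda T|^2$.
\end{proof}
In particular,
\begin{equation}
0=J(0)\le S\le\inf\eqref{CP}\le K(Q_*)<\infty. \label{eq:weak}
\end{equation}

\subsubsection{A traffic plan that closes the gap}
\begin{proposition}
\label{prop:plan}
There is a plan $Q$ of finite cost with $K(Q)\le S$.
\end{proposition}
\begin{proof}
Let $\Lip(\omega)\in[0,\infty]$ be the Lipschitz constant of $\omega\in\Gamma$. When it is finite, let $\ell_a(\omega)=\int_0^1a(\omega)|\omega'|\,dt$ be the length of $\omega$ with weight $a$. Let $\Theta$ be the convex set of triples $\theta=(a,\varphi,\psi)$ of continuous functions on $\Ob$ with $a\ge0$. Define
\begin{gather*}
F_\theta(\omega)=\Lip(\omega)+\ell_a(\omega)+\psi(\omega(1))-\varphi(\omega(0))+c_\theta,\\
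c_\theta=\int\varphi\,d\mu-\int\psi\,d\nu-\frac\lambda2\norm{a}_\sigma^2,
\end{gather*}
with $F_\theta(\omega)=+\infty$ if $\omega$ is not Lipschitz. Note that $F_\theta(\omega)$ is concave in $\theta$.

\medskip\noindent\emph{Step 1: $\inf_\Gamma F_\theta\le S$ for each $\theta$.} Consider the shortest path function
\[
u(x)=\inf\{\ell_{1+a}(\omega)+\psi(\omega(1))\mid\omega\in\Gamma\text{ Lipschitz},\ \omega(0)=x\}.
\]
Clearly $u\ge\min\psi$, and constant curves give $u\le\psi$. Placing the segment $[x,y]$ in front of a curve that starts at $y$ shows that $u(x)\le u(y)+|x-y|\max_{[x,y]}(1+a)$. So $u$ is Lipschitz, lies in $H^1(\Omega)$, and has $(|\nabla u|-1)_+\le a$ almost everywhere.

Running a curve at constant speed makes $\Lip(\omega)=\ell_1(\omega)$, and changes neither its weighted lengths nor its endpoints. Hence $\inf F_\theta\le u(x)-\varphi(x)+c_\theta$ for every $x$. Integrating against $\mu$,
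\[
\inf F_\theta\le\int u\,d\mu-\int\psi\,d\nu-\frac\lambda2\norm{a}_\sigma^2\le J(u)\le S.
\]

\medskip\noindent\emph{Step 2: one probability measure $Q$ on $\Gamma$ satisfies $\int F_\theta\,dQ\le S$ for all $\theta$.} For $\epsilon>0$, let $A(\theta,\epsilon)$ be the set of probability measures on $\Gamma$ with $\int F_\theta\,dQ\le S+\epsilon$. It is enough to show that these sets are compact and that any finitely many of them meet.

The sets $\{\Lip\le R\}$ are compact by Arzel\`a--Ascoli, and $F_\theta$ is at least $\Lip$ minus a constant. So $A(\theta,\epsilon)$ is tight by Markov's inequality. It is closed because $F_\theta$ is lower semicontinuous. To check this it suffices to treat $\ell_a$ along sequences $\omega_n\to\omega$ with $\Lip(\omega_n)$ bounded. For these, $\omega_n'\rightharpoonup\omega'$ weakly in $L^2$ and $a(\omega_n)\to a(\omega)$ uniformly. Thus $a(\omega_n)\omega_n'\rightharpoonup a(\omega)\omega'$ weakly in $L^1$, and taking $L^1$ norms gives $\ell_a(\omega)\le\liminf\ell_a(\omega_n)$.

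Now suppose that $A(\theta_1,\epsilon)\cap\dots\cap A(\theta_n,\epsilon)=\emptyset$; a common $\epsilon$ can be used since the sets increase with $\epsilon$. Considering finitely supported measures, we see that the convex hull of the vectors $(F_{\theta_j}(\omega))_{j=1}^n$, with $\omega$ Lipschitz, misses the open orthant $(-\infty,S+\epsilon)^n$. Separate the two sets by a hyperplane in $\RR^n$. A linear functional that is bounded above on the orthant has nonnegative coefficients. We thus get $p_j\ge0$ with $\sum p_j=1$ and $\sum p_jF_{\theta_j}(\omega)\ge S+\epsilon$ for every Lipschitz $\omega$. By concavity, $F_{\sum p_j\theta_j}\ge S+\epsilon$ on $\Gamma$, which contradicts Step 1.

\medskip\noindent\emph{Step 3: $Q$ is the required plan.} The choice $\theta=0$ gives $\int\Lip\,dQ\le S$. So $Q$ is carried by Lipschitz curves, and $m:=i_Q(\Ob)\le\int\Lip\,dQ$ is finite. The choice $a=0$ shows that the linear functional
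\[
(\varphi,\psi)\mapsto\int\varphi\,d\big(\mu-(e_0)_\#Q\big)+\int\psi\,d\big((e_1)_\#Q-\nu\big)
\]
is bounded above. It must then vanish, which means $Q\in\cQ(\mu,\nu)$. The choice $\varphi=\psi=0$ gives
\begin{equation}
m+\int a\,di_Q-\frac\lambda2\norm{a}_\sigma^2\le S \label{eq:test}
\end{equation}
for continuous $a\ge0$, and then for all $a\in C(\Ob)$ because $a\le|a|$. So the linear functional $a\mapsto\int a\,di_Q$ is bounded on $\{\norm{a}_\sigma\le1\}$. By the Riesz theorem in $L^2(\sigma)$, we have $i_Q=h\sigma$ with $h\in L^2(\sigma)$. Letting continuous functions $a$ tend to $h/\lambda$ in $L^2(\sigma)$ turns \eqref{eq:test} into $K(Q)=m+\frac1{2\lambda}\norm{h}_\sigma^2\le S$.
\end{proof}

\subsubsection{The four statements}
\begin{proof}[Proof of Theorem \ref{thm:A}]
Proposition \ref{prop:plan} and \eqref{eq:weak} give statement 1 and the existence of a minimizer.

Fix $u_n\in H^1(\Omega)$ with $J(u_n)\to S$. For any minimizer $Q_0$, the left side of \eqref{eq:gap} tends to zero along this sequence. Hence $h=|\vv|$ and $\vv=-\lambda\lim T(\nabla u_n)$ in $L^2(\sigma)$. The limit does not depend on $Q_0$, and statement 3 follows.

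For $u_0$ as in statement 4, inequality \eqref{eq:gap} yields
\[
\int_\Omega|\ww_{Q_0}+\lambda\sigma T(\nabla u_0)|^2dx\le\norm{\sigma}_\infty\norm{\vv+\lambda T(\nabla u_0)}_\sigma^2\le2\lambda\norm{\sigma}_\infty\,\epsilon.
\]

Finally, let $W=W_1(\mu,\nu)$ and let $u$ be $1$-Lipschitz. As $\sigma$ has total mass one,
\[
S\ge J\big((1+W/\lambda)u\big)\ge(1+W/\lambda)\langle u,f-g\rangle-W^2/(2\lambda).
\]
By \eqref{eq:W1}, the supremum of the right side over $u$ is $W+W^2/(2\lambda)$. This is statement 2.
\end{proof}

\subsubsection{Curves that touch the boundary}
\label{sec:boundary}
By Lemma \ref{lem:strip}(a), $\sigma$ is so thin near $\partial\Omega$ that sending positive mass to the boundary costs infinitely much. The calculation is in Appendix \ref{app:A}.

\begin{lemma}
\label{lem:boundary}
If $Q$ has finite cost, then $Q$-almost every curve lies in the open set $\Omega$.
\end{lemma}
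Confining the curves to $\Omega$ therefore changes neither the value nor the minimizers of \eqref{CP}.

\subsection{Proof of Theorem \ref{thm:B}}
\label{sec:B}
\subsubsection{Properties of $H^1(\Omega,\sigma)$}
Lemma \ref{lem:boundary} has a second use. Almost every curve stays in a compact subset of $\Omega$, so a critic only needs to be mollified in the interior. This gives the next lemma, in which $u$ and $\nabla u$ denote any fixed Borel representatives.

\begin{lemma}
\label{lem:chain}
Let $u\in\Hloc$, let $Q$ have finite cost, and let $t\in[0,1]$ satisfy $(e_t)_\#Q\ll\mathcal{L}_d$. Then for $Q$-almost every $\omega$,
\begin{equation}
u(\omega(t))-u(\omega(0))=\int_0^t\nabla u(\omega(s))\cdot\omega'(s)\,ds. \label{eq:chain}
\end{equation}
\end{lemma}

For the plan $Q_*$, this identity and the independence of $X$ and $Y$ give a Poincar\'e inequality.

\begin{lemma}
\label{lem:poincare}
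Let $u\in\Hloc$ with $\norm{\nabla u}_\sigma<\infty$. Then $u\in L^2(\mu)\cap L^2(\nu)$,
\begin{equation}
|\langle u,f-g\rangle|\le D\norm{\nabla u}_\sigma,\qquad \Big\lVert u-\int u\,d\mu\Big\rVert_\sigma\le2D\norm{\nabla u}_\sigma, \label{eq:poincare}
\end{equation}
and \eqref{eq:div} holds for every plan of finite cost.
\end{lemma}
Both lemmas are proved in Appendix \ref{app:B}.

\subsubsection{The optimal critic}
\begin{proof}[Proof of Theorem \ref{thm:B}]
Statement 1 is already proved. By Lemmas \ref{lem:bounded} and \ref{lem:strip}(b), $\sigma$ is bounded above on $\Omega$ and bounded away from zero on compact subsets. Hence
\[
H^1(\Omega)\subset H^1(\Omega,\sigma)\subset\Hloc.
\]
Convergence in $L^2(\sigma)$ implies convergence in $L^2_{\mathrm{loc}}(\Omega)$, so weak gradients pass to the limit and $H^1(\Omega,\sigma)$ is a Hilbert space. Lemma \ref{lem:poincare} applies to all its elements. In particular $J$ is concave and continuous on this space, and therefore weakly upper semicontinuous.

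Take a maximizing sequence $(u_n)$ for \eqref{tGP}, and add constants so that $\int u_n\,d\mu=0$. Since $\norm{\nabla u}_\sigma\le1+\norm{(|\nabla u|-1)_+}_\sigma$, the first bound in \eqref{eq:poincare} gives
\[
J(u_n)\le D\norm{\nabla u_n}_\sigma-\frac\lambda2\big(\norm{\nabla u_n}_\sigma-1\big)_+^2.
\]
So $\norm{\nabla u_n}_\sigma$ is bounded, and by the second bound so is $\norm{u_n}_\sigma$. The weak limit of a subsequence is a maximizer, which proves statement 2.

Let $u_0$ be any maximizer of \eqref{tGP} and $Q_0$ any minimizer of \eqref{CP}. This pair satisfies \eqref{eq:div} by Lemma \ref{lem:poincare}, so Lemma \ref{lem:gap} applies and
\[
S\le J(u_0)\le K(Q_0)=S.
\]
This is statement 3. It also makes the left side of \eqref{eq:gap} zero, so $\vv=-\lambda T(\nabla u_0)$, which is the first identity in \eqref{eq:extremal}. Where $\ww_{Q_0}\ne0$, that identity says that $\nabla u_0$ has direction $-\ww_{Q_0}/|\ww_{Q_0}|$ and length $1+|\ww_{Q_0}|/(\lambda\sigma)$. This is the second identity.
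\end{proof}

\section{Discussion and Conclusion}
\label{sec:end}
\subsection{Discussion}
The integrand of \eqref{CP} is unbounded where $\sigma$ is small, and this is what separates the setting of \cite{MN} from earlier work on congested transport. In Proposition \ref{prop:plan} it causes no extra work, because $\sigma$ enters only through $\norm{a}_\sigma^2$ and is never inverted. The sampling rule matters in the other steps. It supplies the plan $Q_*$, which accounts both for the finiteness of the value and for the Poincar\'e inequality, and it keeps traffic off the boundary.

No constant larger than $1/2$ works in statement 2 of Theorem \ref{thm:A} for all $f$ and $g$. Indeed, if $|X-Y|\le R$ almost surely, then $i_{Q_*}\le R\sigma$ and so $S\le R+R^2/(2\lambda)$. When $\mu$ and $\nu$ are uniform on shrinking balls about two distinct points, $W_1(\mu,\nu)$ and the least such $R$ both tend to the distance between those points.

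As in \cite{MN}, the results concern the one-sided penalty, exact expectations and an unrestricted class of critics.

\subsection{Conclusion}
The equivalence between WGAN-GP and congested transport follows from one inequality, \eqref{eq:gap}, and one construction, Proposition \ref{prop:plan}. The existence of an optimal critic and the formula for its gradient then follow from the fundamental theorem of calculus along the curves of a traffic plan.

\appendix
\section{Proofs}
\label{sec:appendix}
\subsection{Proofs of results from Section \ref{sec:sigma}}
\label{app:sigma}
Extend $f$ and $g$ by zero to $\RR^d$. Conditioning on $Y$ shows that for $t<1$ the density of $Z_t$ is
\begin{equation}
\sigma_t(z)=(1-t)^{-d}\,\EE\, f\Big(\frac{z-tY}{1-t}\Big), \label{eq:density}
\end{equation}
and $\sigma=\int_0^1\sigma_t\,dt$.

\begin{proof}[Proof of Lemma \ref{lem:bounded}]
For $t\le1/2$, formula \eqref{eq:density} gives $\sigma_t\le2^d\norm{f}_\infty$. For $t\ge1/2$, exchange $X$ and $Y$.
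\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:strip}]
(a) The function $\rho$ is concave on $\Omega$, since a convex combination of two balls in $\Omega$ is a ball in $\Omega$. Place the origin in $\Omega$. For $0<s<1$, concavity gives $\rho\ge s\rho(0)$ on $(1-s)\Omega$. So the part of $\Omega$ where $\rho<s\rho(0)$ has volume at most $(1-(1-s)^d)|\Omega|\le sd\,|\Omega|$. As $f$ and $g$ are bounded, there is a constant $c$ such that $\mathbb{P}(\rho(X)<r)\le cr$ and $\mathbb{P}(\rho(Y)<r)\le cr$ for all $r>0$.

Let $0<t\le1/2$. By concavity again, $\rho(Z_t)<r$ forces both $\rho(X)<2r$ and $\rho(Y)<r/t$, and these two events are independent. The range $t\ge1/2$ is symmetric. For $r\le1/2$ we conclude that
\[
\sigma(\{\rho<r\})\le2\int_0^{1/2}2cr\,\min(1,cr/t)\,dt\le4cr^2\big(1+c\log(1/r)\big),
\]
by splitting the integral at $t=r$. Now take $r=2^{-k}$.

(b) Let $z,y\in\Omega$ and $0\le t\le\rho(z)/(2D)$, so that $t\le1/4$. The point $(z-ty)/(1-t)$ is at distance at most $tD/(1-t)<\rho(z)$ from $z$, and so lies in $\Omega$. By \eqref{eq:density}, $\sigma_t(z)\ge\inf_\Omega f$ for these $t$. Integrate in $t$.
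\end{proof}

\subsection{Proofs of results from Section \ref{sec:A}}
\label{app:A}
\begin{proof}[Proof of Lemma \ref{lem:boundary}]
For $n\ge1$, let $E_n$ be the set of curves that meet $\partial\Omega$ and have $\rho(\omega(0))\ge2^{-n}$. Almost every curve starts in $\Omega$, so it suffices to prove that $Q(E_n)=0$. A curve in $E_n$ crosses each of the disjoint layers $U_k=\{x\in\Omega\mid2^{-k-1}<\rho(x)<2^{-k}\}$ with $k\ge n$. Since $\rho$ is $1$-Lipschitz, its length inside $U_k$ is at least $2^{-k-1}$. By Cauchy--Schwarz and Lemma \ref{lem:strip}(a),
\[
4^{-k-1}Q(E_n)^2\le i_Q(U_k)^2\le\sigma(U_k)\int_{U_k}h^2\,d\sigma\le Ck4^{-k}\int_{U_k}h^2\,d\sigma.
\]
Hence $\sum_{k\ge n}Q(E_n)^2/k\le4C\norm{h}_\sigma^2<\infty$. The harmonic series diverges, so $Q(E_n)=0$.
\end{proof}

\subsection{Proofs of results from Section \ref{sec:B}}
\label{app:B}
\begin{proof}[Proof of Lemma \ref{lem:chain}]
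By Lemma \ref{lem:boundary}, we may fix an integer $k\ge1$ and restrict $Q$ to the curves that lie in the compact set $\Omega_k=\{x\in\Omega\mid\rho(x)\ge1/k\}$. Mollification gives functions $u_n$, smooth near $\Omega_k$, with $u_n\to u$ almost everywhere on $\Omega_k$ and $\nabla u_n\to\nabla u$ in $L^2(\Omega_k)$. Each $u_n$ satisfies \eqref{eq:chain} on these curves. The left sides converge for $Q$-almost every such curve, because $(e_0)_\#Q$ and $(e_t)_\#Q$ are absolutely continuous. The right sides converge in $L^1$ of the restricted measure, because by \eqref{eq:iw} the error is at most
\[
\int_{\Omega_k}|\nabla u_n-\nabla u|\,di_Q\le\norm{\nabla u_n-\nabla u}_{L^2(\Omega_k)}\norm{i_Q}_{L^2(\Omega)}\longrightarrow0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:poincare}]
By Lemma \ref{lem:bounded}, Lemma \ref{lem:chain} applies to $Q_*$ at every $t\in[0,1]$. With $|Y-X|\le D$ and Cauchy--Schwarz it gives
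\begin{equation}
\EE|u(Z_t)-u(X)|^2\le D^2\,\EE\int_0^1|\nabla u(Z_s)|^2\,ds=D^2\norm{\nabla u}_\sigma^2. \label{eq:segment}
\end{equation}
Take $t=1$. By Fubini's theorem, $u-u(y)\in L^2(\mu)$ for some $y$. So $u(X)$ is square integrable, and then so is $u(Y)$. By independence,
\[
\Var u(X)+\Var u(Y)+\langle u,f-g\rangle^2=\EE|u(Y)-u(X)|^2\le D^2\norm{\nabla u}_\sigma^2.
\]
This contains the first bound in \eqref{eq:poincare}. It also bounds $\Var u(X)$, so \eqref{eq:segment} and the triangle inequality give $\EE|u(Z_t)-\EE u(X)|^2\le4D^2\norm{\nabla u}_\sigma^2$. Integration over $t$ yields the second bound.

Lastly, let $Q$ be any plan of finite cost. Both sides of \eqref{eq:chain} at $t=1$ are $Q$-integrable, since $u\in L^2(\mu)\cap L^2(\nu)$ and $\int|\nabla u|\,di_Q\le\norm{\nabla u}_\sigma\norm{h}_\sigma$. Integrating against $Q$ and using \eqref{eq:iw} gives \eqref{eq:div}.
\end{proof}

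\end{document}
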